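\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}

\title{The Price of the Split: Learning Invariant and Variant Latent Worlds Is as Hard as Reconstructing Them}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A robot that has to locate a cube should not need a model of everything else in the image. This hope motivates joint embedding predictive architectures (JEPAs). SplitJEPA recently showed that, with infinite data, predictive and invariant pairs identify the invariant and variant blocks of a Gaussian world without a decoder. We ask whether leaving out the decoder saves data, and we determine the minimax sample complexity of the split over all bi-Lipschitz observation maps, up to a constant factor in the exponent. At fixed accuracy and condition number, a block of dimension $d_B$ in a $d$-dimensional world requires $(1+d_B)^{\Theta(d/d_B)}$ observations. One invariant coordinate therefore requires $2^{\Theta(d)}$ observations, even with ground-truth labels. Up to a polynomial, this is the cost of learning to reconstruct the whole observation. Conversely, given any accurate decoder, $d^{O(1)}$ pairs recover a block of any size, and this bound is also tight. Computation behaves in the same way: the split is intractable if one-way functions exist, and it takes polynomial time once an exact flow model of the observations is available.
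\end{abstract}

\section{Introduction}
The factors that matter for a task are often few, and the factors that affect an observation are many. In manipulation, a handful of coordinates describe the object, while viewpoint, lighting, texture and arm configuration account for the rest. A method that reconstructs observations has to model all of these. A method that predicts in representation space appears free to skip that work.

Identifiability theory supports this view at the population level. Temporal dependence identifies nonlinear sources \citep{hm17}, and paired views identify shared content \citep{vk21}. In a Gaussian world, LeJEPA \citep{bl25} recovers the latent state up to a rotation \citep{klb26}. \citet{hua26} set out to learn the invariant--variant structure without paying for reconstruction, and showed that invariant pairs reduce this rotation to one rotation per block. These results establish that no decoder has to appear in the objective. They assume infinite data and so cannot say whether anything has been saved. This leaves the question that we study: \emph{is one block of a latent world cheaper to learn than its reconstruction?}

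There is a good reason to expect a saving. If the observation map is well conditioned, an invariant coordinate is a Lipschitz function of the observation. Under a Gaussian distribution, such a function can be learned to any fixed accuracy from polynomially many samples \citep{bk25}, and the observations are a well-conditioned image of a Gaussian.

We show that this expectation fails. A flow with one elementwise layer, two additive couplings and constant condition number can hide a latent coordinate from every learner that sees fewer than $2^{cd}$ observations. The flow spreads the coordinate over the fine phases of many others, and masks those phases by a function of the remaining state. We then determine which budgets of unpaired and paired data recover a block, for all block sizes and with the right dependence on accuracy and condition number. The total budget is polynomially equivalent to that of reconstruction. Once reconstruction has been paid for, polynomially many pairs finish the task. In the minimax sense, it is therefore optimal to reconstruct first and split afterwards.

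\section{Problem Background and Formulation}
\label{sec:setup}
We use the world of \citet{hua26},
\[
h=f(z)\in\R^D,\qquad z=(z_H,z_L)\sim\mathcal N(0,I_d),\qquad d=d_H+d_L\le D,
\]
and make its embedding assumption quantitative. The class $\mathcal F_\kappa$ consists of all maps with
\[
|z-z'|\le|f(z)-f(z')|\le\kappa|z-z'|\qquad\text{for all }z,z'.
\]
The lower constant only fixes units, so $\kappa$ is a condition number. Our upper bounds need no further regularity, and our lower bounds use smooth maps. No sample bound depends on $D$. We write $|\cdot|$ for the Euclidean norm and $\|X\|=(\E|X(z)|^2)^{1/2}$ for a function of a standard Gaussian. For matrices, $\|\cdot\|$ is the operator norm.

\paragraph{Predictive structure.}
A predictive pair has $z^{(2)}=\rho_Xz^{(1)}+\sqrt{1-\rho_X^2}\,\xi$, where $z^{(1)}$, the standard Gaussian noise $\xi$ and $\rho_X\in(0,1)$ are independent. Put $\lambda_j=\E\rho_X^j$ and $\gamma=\lambda_1-\lambda_2>0$.

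\paragraph{Invariant correspondences.}
An invariant pair shares $z_H$ and satisfies the sufficient-variation condition $\E[\Delta z_L\Delta z_L^\top]\succeq\mu I$, with $\mu>0$. We assume that each of its two states is standard Gaussian. Their joint law is otherwise arbitrary. A \emph{budget} $(N,n)$ consists of $N$ unpaired observations, $n$ predictive pairs and $n$ invariant pairs, drawn independently.

\paragraph{Identification target.}
For an encoder $\phi=(\phi_H,\phi_L):\R^D\to\R^d$ and a block $B\in\{H,L\}$, define
\[
\Err_B(\phi)=\frac1{d_B}\min_{A\in O(d_B)}\|\phi_B\circ f-Az_B\|^2,\qquad
R^2_B(\phi)=1-\frac1{d_B}\inf_{W,b}\|W\phi\circ f+b-z_B\|^2 .
\]
The first measures block-orthogonal recovery. The second allows any affine probe of the whole representation, so $1-R_B^2\le\Err_B$. A budget \emph{recovers $B$ to accuracy $\varepsilon$} if some learner achieves $\E\Err_B\le\varepsilon^2$ for every $f\in\mathcal F_\kappa$.

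The letters $c,C$ denote positive constants that may change between occurrences. They are absolute in lower bounds and depend only on $\gamma,\mu$ in upper bounds. Lower bounds hold for every fixed choice of the pair distributions. We call an observation \emph{labelled} if the learner also receives its latent state.

Both blocks are identifiable in this model. The next result shows how far that is from learning them.

\begin{theorem}[A Hidden Block]
\label{th:hidden}
For every $\zeta>0$ there are $\kappa$ and $a_\zeta>0$ such that the following holds whenever $d_B\le a_\zeta d$. For every learner that sees at most $(1+d_B)^{cd/d_B}$ labelled observations, paired or unpaired, some smooth $f\in\mathcal F_\kappa$ gives $\E R^2_B\le\zeta$. This holds already for $D=d$.
\end{theorem}

\paragraph{Structure.}
Divide the latent coordinates into $m$ hidden coordinates $x_i$ from block $B$, $J$ carriers $u_{ij}$ for each $x_i$, and a key $w\in\R^p$. Let $\operatorname{st}(t)=t-\frac12\sin t$. Fix a smooth Lipschitz function $\Gamma:\mathbb C\to\R$ with $\Gamma(\omega)=\arg\omega$ when $\frac1{10}\le|\omega|\le1$ and $|\arg\omega|\le3$. Given scales $a,S,\sigma$, put $\tau=\sigma/\sqrt J$. Given also a map $\theta:\R^p\to[0,2\pi]^{mJ}$, called the \emph{pad}, the observation is
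\begin{equation}
\label{eq:flow}
\begin{gathered}
\tilde w=aw,\qquad
\tilde u_{ij}=\tau\Big(\operatorname{st}(u_{ij}/\tau)+\theta_{ij}(w)+x_i/S\Big),\\
\tilde x_i=\sigma\Big(x_i/S-\Gamma\Big(\frac1J\sum_{j}e^{\mathrm i(\tilde u_{ij}/\tau-\theta_{ij}(w))}\Big)\Big).
\end{gathered}
\end{equation}
The staircase $\operatorname{st}$ gives each carrier a preferred phase. The first coupling shifts these phases by $x_i/S$ and by the pad. The second reads $x_i$ back from the phases and erases it from its original position. Since each carrier moves only by $O(\tau)$, the pad can oscillate rapidly without harming the condition number. At a new key it then looks uniform, and it conceals $x_i$ as a one-time pad would.

\section{The Price of the Split}
We first give the sample complexity (Section~\ref{sec:law}) and relate it to reconstruction (Section~\ref{sec:rec}). We then consider computation (Section~\ref{sec:comp}) and describe the estimator (Section~\ref{sec:est}). All proofs are in Appendix~\ref{app:proofs}.

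\subsection{The Sample Complexity of a Block}
\label{sec:law}
For $d,k>0$, define
\[
\Lambda(d,k)=d\log(1+k/d)+k\log(1+d/k).
\]
This is the usual entropy bound on $\log\binom{d+k}{d}$, the logarithm of the number of monomials of degree at most $k$ in $d$ variables.

\paragraph{Intuition.}
Truncating the Hermite expansion of $f$ at degree $k$ leaves a total squared error of at most $\kappa^2d/k$, and at most $\kappa^2/k$ in each direction. If the observation distribution is known, the second bound governs the problem. If it is unknown, the flow \eqref{eq:flow} can collect the errors from all directions and place them in one block. The total error must then be brought below $\varepsilon^2d_B$.

\begin{theorem}[Sample Complexity of the Split]
\label{th:law}
There are absolute constants $d_0,\kappa_0,\varepsilon_0$ such that the following holds for all $d\ge d_0$, $\kappa\ge\kappa_0$, $0<\varepsilon\le\varepsilon_0$ and $B\in\{H,L\}$. Put
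\[
\Lambda_{\rm obs}=\Lambda\Big(d,\frac{\kappa^2d}{\varepsilon^2d_B}\Big),\qquad
\Lambda_{\rm pair}=\Lambda\Big(d,\frac{\kappa^2}{\varepsilon^2}\Big).
\]
\begin{enumerate}
\item[(i)] If $(N,n)$ recovers $B$ to accuracy $\varepsilon$, then $\log(N+n)\ge c\Lambda_{\rm obs}$ and $\log n\ge c\Lambda_{\rm pair}$. The first bound holds even if all observations are labelled, and the second even if all pairs are labelled.
\item[(ii)] If $\log(N+n)\ge C\Lambda_{\rm obs}$ and $\log n\ge C\Lambda_{\rm pair}$, then $(N,n)$ recovers $B$ to accuracy $\varepsilon$, without labels.
\end{enumerate}
\end{theorem}

\begin{example}
Fix $\kappa$ and $\varepsilon$. The number of observations needed is $(1+d_B)^{\Theta(d/d_B)}$. It is $d^{\Theta(1)}$ for $d_B=d/2$, $\exp(\Theta(\sqrt d\log d))$ for $d_B=\sqrt d$, and $2^{\Theta(d)}$ for bounded $d_B$. In every case, only $d^{\Theta(1)}$ of the observations have to be paired.
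\end{example}

\paragraph{Interpretation.}
A smaller target is harder to learn at the same relative accuracy. The most expensive regime has a few invariant factors among many variant ones, and this is the regime that motivates reconstruction-free learning. Better correspondences or a better objective cannot remove the cost, because it remains when the latent states themselves are revealed.

\subsection{Identifying the Partition through Reconstruction}
\label{sec:rec}
Call a $\kappa$-Lipschitz decoder $\tilde f:\R^d\to\R^D$ a \emph{$\delta$-reconstruction} if
\[
\mathsf D(f,\tilde f):=\sup\big\{\,\big|\|\psi\circ f\|-\|\psi\circ\tilde f\|\big| \;:\; \psi:\R^D\to\R\text{ is $1$-Lipschitz}\,\big\}\le\delta .
\]
The pseudometric $\mathsf D$ is at most the $2$-Wasserstein distance between the two observation distributions. Taking $\psi$ to be the distance to the range of $\tilde f$ gives $\E\inf_\xi|h-\tilde f(\xi)|^2\le\delta^2$, which is the usual reconstruction error. The latent coordinates of $\tilde f$ may mix the two blocks nonlinearly.

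\begin{theorem}[Reconstruction Suffices]
\label{th:rec}
Let $0<\varepsilon\le1$, $0<\beta<\frac12$ and $\delta=\varepsilon\sqrt{d_B}$.
\begin{enumerate}
\item[(a)] From $\beta^{-1}e^{C\Lambda_{\rm obs}}$ unpaired observations, one can find a $\delta$-reconstruction with probability at least $1-\beta$.
\item[(b)] From any $\delta$-reconstruction, $e^{C\Lambda_{\rm pair}}\log(1/\beta)$ fresh predictive pairs and $C(\kappa/\varepsilon)^4(d+\log(1/\beta))$ fresh invariant pairs, one can find an encoder with $\Err_B\le C\varepsilon^2$ with probability at least $1-\beta$.
\end{enumerate}
\end{theorem}

\paragraph{Interpretation.}
Part (b) says that a block costs at most a reconstruction plus a number of pairs that is polynomial in $d$. Part (a) and Theorem~\ref{th:law}(i) give the reverse comparison. Any budget that recovers a block, raised to a fixed power, reconstructs the \emph{entire} observation with the same total squared error $\varepsilon^2d_B$. For one invariant coordinate, this means a squared error of $\varepsilon^2$ summed over all pixels, although the observation has total variance at least $d$.

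\subsection{Computation}
\label{sec:comp}
The pads behind Theorem~\ref{th:hidden} have long descriptions. Restricting to maps with short descriptions removes the statistical obstacle but leaves a computational one. Below, a learner reads real numbers rounded to polynomially many bits and outputs a circuit.

\begin{theorem}[Computational Hardness]
\label{th:crypto}
Assume that one-way functions secure against polynomial-size circuits exist. Fix $\zeta,\alpha>0$ and let $d_B\le d^{1-\alpha}$. There are a constant $\kappa$ and diffeomorphisms $f_s\in\mathcal F_\kappa$ of $\R^d$, indexed by $s\in\{0,1\}^d$, with two properties. Given $s$, both $f_s$ and $f_s^{-1}$ are computable in polynomial time. For uniform $s$, every polynomial-time learner has $\E\Err_B\ge1-\zeta$ for all large $d$, even with labelled observations.
\end{theorem}

The zero encoder has $\Err_B=1$, so an efficient learner gains almost nothing. On the same family, $O(d)$ pairs give any fixed accuracy by exhaustive search: use $\{f_s^{-1}\}$ as the family $\mathcal G$ in the proof of Theorem~\ref{th:rec}(b). A model of the observations again removes the obstacle.

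\begin{proposition}[A Flow Model Makes the Split Efficient]
\label{prop:flow}
Let $0<\varepsilon<1$. Suppose that $\tilde f\in\mathcal F_\kappa$ generates exactly the observation distribution, and that the learner can evaluate $\tilde f^{-1}$. Then $d^{C\kappa^2/\varepsilon^2}$ pairs, evaluations and arithmetic operations give $\Err_H,\Err_L\le C\varepsilon^2$ with probability at least $0.99$.
\end{proposition}

\subsection{Estimation and Normalization}
\label{sec:est}
The decoder in Theorem~\ref{th:rec}(b) is used only to discard redundant encoders. It yields a finite family $\mathcal G$ of $1$-Lipschitz maps $\R^D\to\R^d$ that represents all such maps on generated observations.

\paragraph{Representation loss.}
For $g\in\mathcal G$, let $\hat\Sigma_g$ and $\hat K_g$ be the sample covariance and cross-covariance of $g(h)$ on predictive pairs. We minimize, over $g\in\mathcal G$ and $W\in\R^{d\times d}$,
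\begin{equation}
\label{eq:objective}
\max_P\ \tr P\big(I-W\hat K_gW^\top\big)\qquad\text{subject to}\qquad\|W\|\le2,\quad W(\hat\Sigma_g+\varepsilon^2I)W^\top\preceq I,
\end{equation}
where $P$ ranges over orthogonal projections of rank $d_B$. For a centered representation $r$, the population version of the trace is
\[
\tfrac12\E|Pr(z^{(1)})-Pr(z^{(2)})|^2+\tr P(I-\Cov r).
\]
This is the predictive loss of SplitJEPA plus a variance penalty, evaluated on the worst subspace of dimension $d_B$.

\paragraph{Block consistency.}
We center the selected representation by its sample mean and apply the spectral head of \citet{hua26}. The invariant block is the bottom $d_H$-dimensional eigenspace of the second-moment matrix of differences across invariant pairs. The variant block is its orthogonal complement.

\section{Conclusion}
We determined which budgets recover the invariant or the variant block of a well-conditioned Gaussian world. Up to a polynomial, the number of observations is that of reconstruction, while the number of pairs is polynomial in the dimension. The results are worst-case statements, and the constants in the exponents are not matched. The estimators of Theorem~\ref{th:rec} are not efficient, and we report no experiments. Reconstruction-free methods can still be much cheaper on particular worlds. A guarantee of a superpolynomial saving, however, needs an assumption on the observation map beyond identifiability and good conditioning.

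\appendix
\section{Related Work}
\textbf{Reconstruction-Free Predictive Learning} identifies the state \citep{klb26}, its blocks \citep{hua26} and, under further conditions, its coordinates \citep{dsreg}. Our analysis of \eqref{eq:objective} is a matrix form of the Hermite stability argument of \citet{klb26}, and the passage from one off-diagonal block to the other follows \citet{hua26}. \citet{lf22} and \citet{jiang26} give finite-sample bounds for nonlinear ICA with prescribed classes of networks. \citet{va25} and \citet{kfw26} establish benefits of latent prediction in linear and hierarchical models, respectively. Our results concern the whole class of well-conditioned observation maps.

\textbf{Learning Lipschitz Functions} under a Gaussian distribution takes $d^{O(1/\varepsilon^2)}$ samples at squared error $\varepsilon^2$. \citet{bk25} prove this, give matching lower bounds, and treat log-concave measures. Lemma~\ref{lem:cover} is a vector-valued form of the Hermite truncation that they use. Theorem~\ref{th:hidden} shows that the polynomial bound becomes exponential after an unknown bi-Lipschitz change of variables. \citet{gls17} show that unlabelled data can help greatly on manifolds, and \citet{kww24} prove hardness of learning on manifolds. Distribution-dependent covers are due to \citet{bi91}, and minimum-distance selection to \citet{yat85}. Additive couplings come from \citet{nice}. The idea of concealing information in fine phases of a Gaussian also underlies continuous LWE \citep{clwe}.

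\section{Proof}
\label{app:proofs}
The function $\Lambda$ is symmetric, increasing in each argument and homogeneous of degree one. Changing its arguments by constant factors therefore changes it by a constant factor. For $d,k\ge1$ we have $e^{\Lambda(d,k)}\ge1+\max(d,k)$, so factors polynomial in $d,k$ are absorbed in $e^{C\Lambda}$. Monotonicity gives $\Lambda(d,k)\ge t\log(1+\max(d,k)/t)$ for $t\le\min(d,k)$, and hence
\begin{equation}
\label{eq:growth}
\Lambda(d,k)/\log(dk)\to\infty\qquad\text{as }\min(d,k)\to\infty .
\end{equation}
We use the following standard facts \citep[see][]{ver18}.
\begin{itemize}
\item An $L$-Lipschitz function of a standard Gaussian has variance at most $L^2$, and it exceeds its mean by $Lt$ with probability at most $e^{-t^2/2}$. The same tail bound holds for the supremum of a centered Gaussian process with variances at most $L^2$.
\item Consider $n$ independent copies of a centered vector in $\R^r$ whose unit linear forms are $L$-sub-Gaussian, and suppose $t=\sqrt{(r+\log(2/\beta))/n}\le1$. With probability at least $1-\beta$, the sample mean has norm at most $CLt$, and the sample second-moment matrix has error at most $CL^2t$ in operator norm.
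\item For a class of sets of VC dimension $v$, the expected uniform error of empirical frequencies from $n$ samples is at most $C\sqrt{v/n}$.
\end{itemize}

\subsection{Proof of Theorem~\ref{th:hidden}}

\textbf{Step 1. A Lipschitz Pad Remains Unpredictable.}

\begin{lemma}
\label{lem:pad}
There is an absolute $k_0$ with the following property. Let $p,k\ge k_0$, $q\le p$ and $T\le e^{\Lambda(p,k)/70}$. Then some random smooth $C\sqrt k$-Lipschitz map $\theta:\R^p\to[0,2\pi]^q$ satisfies the following. Let $Z$ be independent of $\theta$ and determine standard Gaussian points $w_1,\dots,w_T,w$, with $w$ independent of $(w_1,\dots,w_T)$. Fix $J$ of the $q$ coordinates. In the tuple $(Z,\theta(w_1),\dots,\theta(w_T),\theta(w))$, replace these coordinates of $\theta(w)$ by independent uniform variables on $[0,2\pi]$. This changes the law of the tuple by at most $C\sqrt{J/k}$ in total variation.
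\end{lemma}

\begin{proof}
Write $\Lambda=\Lambda(p,k)$. Put $\vartheta=k/p$ if $k\le p$, and $\vartheta=\sqrt{k/p}$ otherwise. Let $F=(F_1,\dots,F_q)$ consist of independent centered Gaussian fields on $\R^p$ with covariance $e^{-\vartheta|y-y'|^2/2}$. These fields have smooth paths.

\emph{(a) The data explain little of $F(w)$.} Given $Z$, let $v$ be the variance of $\E[F_1(w)\mid F_1(w_1),\dots,F_1(w_T)]$. It is the squared norm of the projection of the kernel feature of $w$ onto the span of the features of $w_1,\dots,w_T$. Average over $w$. By Ky Fan's principle, $\E v$ is at most the sum $\Pi_T$ of the $T$ largest eigenvalues of the kernel under $\mathcal N(0,I_p)$. These eigenvalues are \citep[Section 4.3.1]{rw06}
\[
\pi_\alpha=(1-b)^pb^{|\alpha|},\quad\alpha\in\mathbb N_0^p,\qquad\text{where } b\in(0,1)\text{ solves } b/(1-b)^2=\vartheta .
\]
H\"older's inequality gives $\Pi_T^{1+s}\le T^s\sum_\alpha\pi_\alpha^{1+s}$ for every $s>0$.

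Suppose $k\le p$. Then $\vartheta/3\le b\le\min(\vartheta,0.382)$, so $\Lambda\le k(1+\log(2/b))\le9bp\log(1/b)$. Take $s=1/\log(1/b)\le1.04$. Then $T^s\le e^{0.13bp}$ and
\[
\sum_\alpha\pi_\alpha^{1+s}\le\Big(\frac{1-b}{1-b/e}\Big)^p\le e^{-0.63bp}.
\]
Hence $\Pi_T\le e^{-bp/5}\le e^{-k/15}$.

Suppose $k>p$. Then $\Lambda\le3p\log(1+4\vartheta)$ and $\sum_\alpha\pi_\alpha^2=(\frac{1-b}{1+b})^p=(1+4\vartheta)^{-p/2}$. Taking $s=1$ gives $\Pi_T\le(1+4\vartheta)^{-p/8}$, while $k=p\vartheta^2$. In both cases, $\E v\le1/k$ once $k_0$ is large.

Given $Z$ and the training values, the variables $F_j(w)$ are independent with laws $\mathcal N(m_j,1-v)$. Given $Z$ alone, $m_j\sim\mathcal N(0,v)$. The expected relative entropy of each law with respect to $\mathcal N(0,1)$ is therefore $-\frac12\log(1-v)$, which is at most $v$ when $v\le\frac12$. By Pinsker's inequality, replacing $J$ of these variables by independent standard Gaussians costs at most $\sqrt{2Jv}$ in total variation, given $Z$. This bound is trivial when $v>\frac12$. Its expectation is at most $\sqrt{2J/k}$.

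\emph{(b) A cutoff makes the field Lipschitz.} Put $r=\vartheta^{-1/2}$ and
\[
M(x)=\sup_{|y-x|\le3r}\big(|F(y)|+r\|DF(y)\|\big).
\]
Rescale space so that $r=1$. For unit vectors $e,e'$, the Gaussian processes $\langle e,F(y)\rangle$ and $\langle e,DF(y)e'\rangle$ have unit variance. Their increments are bounded in $L^2$ by a constant times the Euclidean distance between indices $(e,e',y)$. The Sudakov--Fernique inequality compares them with a linear Gaussian process and bounds their expected suprema by $C(\sqrt p+\sqrt q)$. Hence, for each fixed $x$,
\[
\Pr\big(M(x)>C\sqrt p+2t\big)\le2e^{-t^2/2}.
\]
Choose $t^2=2\log(2k(T+1))\le C\Lambda$, put $M_0=C\sqrt p+2t$, and let $\mathcal A=\{M\le M_0\}$. With probability at least $1-1/k$, the set $\mathcal A$ contains all $T+1$ points. We have $\Lambda\le2p$ if $k\le p$, and $\Lambda\le3p\vartheta$ otherwise. In both cases $M_0/r\le C\sqrt k$.

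Clip $2-\operatorname{dist}(\cdot,\mathcal A)/r$ to $[0,1]$ and mollify at radius $r$, obtaining $\chi$. If $\mathcal A$ is empty, put $\chi=0$. The function $\chi$ is smooth and $1/r$-Lipschitz. It equals one on $\mathcal A$ and vanishes beyond distance $3r$ from $\mathcal A$. Thus $\chi F$ is $M_0/r$-Lipschitz. Set $\theta_j=2\pi\Phi(\chi F_j)$, where $\Phi$ is the normal distribution function. Outside an event of probability $1/k$, this equals $2\pi\Phi(F_j)$ at all the points. Part (a) now gives the bound $\sqrt{2J/k}+2/k$.
\end{proof}

\noindent\textbf{Step 2. A Uniform Pad Conceals a Coordinate.}

For $l\in\mathbb Z$, let $I_l=[S(2\pi l-1),S(2\pi l+1)]$. For a standard normal $x$, define
\[
V(S)=\sum_l\min_{y\in\R}\E\big[(x-y)^2\mathbf 1\{x\in I_l\}\big],\qquad\ell_S(y)=\min(y^2,4S^2).
\]
The term $l=0$ shows that $\liminf_{S\to\infty}V(S)\ge1$. If $S\le1$, at least $1/(2\pi S)$ of the intervals lie in $[-2,2]$, and each of them contributes at least $cS^3$. Hence $V(S)\ge cS^2$ for $S\le1$.

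\begin{lemma}
\label{lem:cell}
Consider \eqref{eq:flow} for one hidden coordinate, with $\sigma\le\frac13$. Suppose that $(x,u)$ is standard Gaussian, and that the $J$ pad values are independent, uniform and independent of $(x,u)$. Every estimator $\hat x$ based on $(\tilde x,\tilde u)$ and independent information satisfies
\[
\E\,\ell_S(\hat x-x)\ge V(S)-4S^2(\pi\sigma+100/J).
\]
\end{lemma}

\begin{proof}
Let $\Omega(u)=J^{-1}\sum_je^{\mathrm i\operatorname{st}(u_j/\tau)}$. The $2\pi$-periodic function $\cos\operatorname{st}(\cdot)$ has mean equal to the Bessel value $J_1(\frac12)>0.24$. Its Fourier coefficients are bounded by one, so
\[
\E\cos\operatorname{st}(u_j/\tau)\ge0.24-2\sum_{n\ge1}e^{-n^2/(2\tau^2)}\ge0.2 .
\]
By Chebyshev's inequality, the event $\mathcal E=\{\operatorname{Re}\Omega(u)\ge0.1\}$ fails with probability at most $100/J$.

Fix $x=S(2\pi l+t)$ with $|t|\le1$. The argument of $\Gamma$ in \eqref{eq:flow} is $e^{\mathrm it}\Omega(u)$. On $\mathcal E$, we therefore have $\tilde x=\sigma(2\pi l-\arg\Omega(u))$, which does not involve $t$.

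Write $\theta_j+t=\theta_j'+2\pi\nu_j$, with $\theta'_j\in[0,2\pi)$ and $\nu_j\in\{0,\pm1\}$. Put $u'=u+2\pi\tau\nu$. Since $\operatorname{st}(y+2\pi)=\operatorname{st}(y)+2\pi$,
\[
\Omega(u')=\Omega(u),\qquad\tilde u_j=\tau\big(\operatorname{st}(u_j'/\tau)+\theta_j'+2\pi l\big).
\]
On $\mathcal E$, the inputs $(x,u,\theta)$ and $(2\pi lS,u',\theta')$ thus give the same output. The vector $\theta'$ is uniform and determines $\nu$. Given $\theta'$, the vector $u'$ is a standard Gaussian shifted by at most $2\pi\tau\sqrt J=2\pi\sigma$, so its law is within $\pi\sigma$ of the unshifted law in total variation. It follows that the output law at any $x\in I_l$ is within $\pi\sigma+100/J$ of the output law at the center of $I_l$.

On $\{x\in I_l\}$, project $\hat x$ onto $I_l$. The squared error of the projection is at most $\ell_S(\hat x-x)\le4S^2$. Replacing the output law by the law at the center makes this projection independent of $x$. Its expected squared error on $\{x\in I_l\}$ is then at least the $l$-th term of $V(S)$. Summing over $l$ proves the claim.
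\end{proof}

\noindent\textbf{Step 3. The Flow Defeats Every Learner.}

\begin{lemma}
\label{lem:lower}
There are absolute constants $\eta_0>0$ and $C_1\ge1$ with the following property. Let $0<\eta\le\eta_0$, $S>0$, $1\le m\le\min(d_B,\eta d/8)$ and $\kappa\ge C_1\max(1,S/\eta)$. If a learner sees at most $\exp(c\Lambda(d,\kappa^2d/(S^2m)))$ labelled observations, then some smooth $f\in\mathcal F_\kappa$ gives
\[
d_B\,\E[1-R_B^2]\ge m\big(V(S)-C\eta S^2\big).
\]
\end{lemma}

\begin{proof}
Use \eqref{eq:flow} with
\[
J=\Big\lfloor\frac d{4m}\Big\rfloor,\quad p=d-m-mJ,\quad\sigma=\min(S,\eta),\quad a=\frac{\kappa\sigma}{C_1S},\quad k=\frac{a^2}{\tau^2}=\frac{\kappa^2J}{C_1^2S^2}.
\]
Then $J\ge d/(8m)\ge1/\eta$, $p\ge d/2\ge4/\eta$, $a\ge1$, $k\ge\eta^{-3}$ and $\sqrt{J/k}\le\eta$. Give the learner $n_0=\lceil d/\eta^2\rceil$ additional independent labelled observations. By \eqref{eq:growth}, the total number $T$ is at most $e^{\Lambda(p,k)/70}$ when $c$ and $\eta_0$ are small. Draw $\theta$ from Lemma~\ref{lem:pad} with $q=mJ$.

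\emph{(a) Condition number.} The map \eqref{eq:flow} has three layers. The first sends $(x,u,w)$ to $(x',u',\tilde w)=(\sigma x/S,\tau\operatorname{st}(u/\tau),aw)$ and has condition number at most $3aS/\sigma$. The second adds $\tau\theta_{ij}(\tilde w/a)+x_i'/\sqrt J$ to $u'_{ij}$. This term is $C$-Lipschitz because $\tau\sqrt k=a$. The third subtracts $\sigma\Gamma(\cdot)$ from each $x'_i$. By Cauchy--Schwarz, this term is Lipschitz in $\tilde u-\tau\theta$ with constant $\sigma\operatorname{Lip}(\Gamma)/(\tau\sqrt J)=\operatorname{Lip}(\Gamma)$. An additive coupling with an $L$-Lipschitz term is $(1+L)$-Lipschitz, and so is its inverse. The composition is therefore a diffeomorphism with condition number at most $C_1aS/\sigma=\kappa$, for a suitable absolute $C_1$. Multiplying by a deterministic scalar, and appending zeros if $D>d$, places it in $\mathcal F_\kappa$.

\emph{(b) Fitting the probe.} Let $\phi$ be the original learner's encoder. For each $i\le m$, let $\hat x_i$ be an affine function of $\phi(h)$ that minimizes the empirical loss $\ell_S(\hat x_i-x_i)$ on the additional observations, to within $\eta S^2$. The superlevel sets of this loss are unions of two half-spaces in $(\phi(h),x_i)\in\R^{d+1}$, so they have VC dimension $O(d)$. Integrating over levels bounds the expected uniform deviation by $CS^2\sqrt{d/n_0}\le C\eta S^2$. For every $f$, and a fresh test state,
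\begin{equation}
\label{eq:probe}
\sum_{i\le m}\E\,\ell_S(\hat x_i-x_i)\le d_B\,\E[1-R_B^2]+C\eta S^2m .
\end{equation}

\emph{(c) Replacing the pad.} Let $Z$ consist of all training states, the test state and the learner's randomness. Every training observation and the test observation are functions of $Z$ and of the pad values at their keys. Fix $i$, and replace $(\theta_{ij}(w))_{j\le J}$ at the test key by independent uniform values. By Lemma~\ref{lem:pad}, this changes the expected loss of $\hat x_i$ by at most $C\eta S^2$. After the replacement, $x_i$, its carriers and its pad values are independent of the training data and of the rest of the test observation. Lemma~\ref{lem:cell} gives $\E\ell_S(\hat x_i-x_i)\ge V(S)-C\eta S^2$, on average over $\theta$. Sum over $i$ and apply \eqref{eq:probe}. Some realization of $\theta$ attains at least the average.
\end{proof}

\paragraph{Conclusion.}
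Choose $S\ge1$ with $V(S)\ge1-\zeta/2$, and then $\eta\le\eta_0$ with $C\eta S^2\le\zeta/2$. Apply Lemma~\ref{lem:lower} with $m=d_B$, $a_\zeta=\eta/8$ and $\kappa=C_1S/\eta$. Since $\kappa\ge S$ and $\Lambda(d,d/d_B)\ge(d/d_B)\log(1+d_B)$, the theorem follows. \qed

\subsection{Proof of Theorem~\ref{th:law}}

\textbf{Step 1. The Number of Observations.}
Fix an absolute $\eta\le\eta_0$ for which the bound in Lemma~\ref{lem:lower} is at least $c_1mS^2$ whenever $S\le1$. Put $m=\lceil2\varepsilon^2d_B/c_1\rceil$ and $S^2=2\varepsilon^2d_B/(c_1m)\le1$. The hypotheses of the lemma hold when $\varepsilon_0$ is small and $d_0,\kappa_0$ are large. Moreover, $\kappa^2d/(S^2m)$ is a constant multiple of $\kappa^2d/(\varepsilon^2d_B)$. Hence $N+4n\le e^{c\Lambda_{\rm obs}}$ implies $\E\Err_B\ge2\varepsilon^2$ for some $f$. Decreasing $c$ absorbs the factor $4$.

\medskip\noindent\textbf{Step 2. The Number of Pairs.}
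We use a second family, whose observation distribution does not depend on the pad. Let $m=\lceil d_B/8\rceil$. Give each hidden coordinate $x_i$ one carrier $u_i$, and let $w$ consist of the other $p\ge d/2$ coordinates. Fix a smooth $\chi:\R\to[0,1]$ that equals one on $[0,1]$ and zero on $[4,\infty)$. Let $S\le\eta$, where $\eta$ is a small absolute constant. Put $a=\kappa/C_2\ge1$ and $k=a^2/S^2$, and draw $\theta$ from Lemma~\ref{lem:pad} with $q=m$. Send $w$ to $aw$, and rotate each plane $(x_i,u_i)$ through the angle
\[
S\,\theta_i(w)\,\chi(x_i^2+u_i^2)/(2\pi).
\]
Only points of radius at most $2$ move, and $S\sqrt k=a$. The rotation step and its inverse are therefore $C$-Lipschitz in $(x,u,aw)$. For a suitable absolute $C_2$, the map has condition number at most $\kappa$, and we rescale it into $\mathcal F_\kappa$. For fixed $w$, it rotates circles and so preserves the Gaussian law of $(x,u)$. Unpaired observations are thus independent of $\theta$, and we treat them as the learner's randomness.

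Suppose that $4n\le e^{c\Lambda(d,k)}$. Fit probes as in \eqref{eq:probe}, and replace $\theta_i(w)$ at the test key by an independent uniform value. By \eqref{eq:growth} and Lemma~\ref{lem:pad}, the replacement costs at most $CS^2/\sqrt k\le C\eta S^2$. The rotated point $o\in\R^2$ is now standard Gaussian and independent of $\theta_i$. Consider the event $\{\frac12\le|o|\le1,\ |\arg o-\frac\pi2|\le\frac14\}$, which has constant probability. On this event,
\[
x_i=|o|\cos\big(\arg o-S\theta_i/(2\pi)\big).
\]
Given everything the learner sees, $x_i$ ranges over an interval of length at most $S$ and has variance at least $cS^2$. Hence $\E\ell_S(\hat x_i-x_i)\ge(c-C\eta)S^2$. For small $\eta$, \eqref{eq:probe} gives $d_B\E\Err_B\ge c_2mS^2$ for some $\theta$. Take $S^2=16\varepsilon^2/c_2$, which is allowed when $\varepsilon_0$ is small. Then $\E\Err_B\ge2\varepsilon^2$, and $k$ is a constant multiple of $\kappa^2/\varepsilon^2$. This proves (i).

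\medskip\noindent\textbf{Step 3. Sufficiency.}
Use the first members of half of the predictive pairs as additional unpaired observations. Apply both parts of Theorem~\ref{th:rec}, proved below, with $\beta=\varepsilon^4/(4d^2)$. Project $\phi_B$ onto the ball of radius $R=2d/\varepsilon$. The projection increases $\|\phi_B\circ f-Az_B\|$ by at most $(\E|z|^4)^{1/2}/R\le\varepsilon$. It also ensures $\Err_B\le10d^2/\varepsilon^2$ on the failure event. Thus $\E\Err_B\le C\varepsilon^2$. The factors involving $\beta$ are absorbed in the exponents, and replacing $\varepsilon$ by a small constant multiple proves (ii). \qed

\subsection{Proof of Theorem~\ref{th:rec}}
For a vector-valued function $X$, let $\|X\|_{(m)}=\max_P\|PX\|$, where $P$ ranges over orthogonal projections of rank $m$. This is a norm, and
\[
\|X\|_{(m)}\le\|X\|,\qquad\|X\|_{(m)}\le\sqrt m\,\|X\|_{(1)},\qquad\|WX\|_{(m)}\le\|W\|\,\|X\|_{(m)} .
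\]
Write $X=\sum_\alpha X_\alpha H_\alpha$ in the orthonormal Hermite basis. If $X$ is $\kappa$-Lipschitz and $e$ is a unit vector, then
\begin{equation}
\label{eq:tail}
\sum_\alpha|\alpha|\,|X_\alpha|^2=\E\|DX\|_F^2\le\kappa^2d,\qquad\sum_\alpha|\alpha|\,\langle e,X_\alpha\rangle^2\le\kappa^2 .
\end{equation}

\begin{lemma}
\label{lem:cover}
Every set of centered $\kappa$-Lipschitz maps $\R^d\to\R^r$ contains a $\delta$-net whose cardinality has logarithm at most $re^{C\Lambda(d,k)}$, provided that $k\ge1$. Here $k=\kappa^2d/\delta^2$ for the norm $\|\cdot\|$, and $k=\kappa^2/\delta^2$ for the norm $\|\cdot\|_{(1)}$.
\end{lemma}
\begin{proof}
By \eqref{eq:tail}, truncation at degree $j=\lceil16k\rceil$ has error at most $\delta/4$ in the relevant norm. The truncations lie in a Euclidean ball of radius $\kappa\sqrt d$ and dimension $s\le r\binom{d+j}{d}$. This ball is covered by $(1+8\kappa\sqrt d/\delta)^s$ balls of radius $\delta/4$. For each ball that contains a truncation, keep one of the corresponding maps.
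\end{proof}

\noindent\textbf{Step 1. Unpaired Observations Give a Reconstruction.}
Put $\eta=\delta/6$ and $j=\lceil18\kappa^2d/\eta^2\rceil$. Take observations $h_t=f(z_t)$ for $0\le t\le N_0$, and let $\mathcal W$ be their affine hull. For the analysis only, put $F=f-h_0$ and $\hat F_\alpha=N_0^{-1}\sum_{t\ge1}H_\alpha(z_t)F(z_t)$. Since $\E[H_\alpha(z)^2|z|^2]=d+2|\alpha|$ and $|F(z)|\le\kappa|z-z_0|$,
\[
\E\sum_{|\alpha|\le j}|\hat F_\alpha-F_\alpha|^2\le\frac{2\kappa^2(d+j)}{N_0}\binom{d+j}{d}.
\]
For $N_0=\lceil\beta^{-1}e^{C\Lambda_{\rm obs}}\rceil$, Markov's inequality makes the sum at most $\eta^2/18$ with probability at least $1-\beta/2$. The function $h_0+\sum_{|\alpha|\le j}\hat F_\alpha H_\alpha$ takes values in $\mathcal W$. By \eqref{eq:tail}, the orthogonal projection $f_{\mathcal W}$ of $f$ onto $\mathcal W$ then satisfies $\|f-f_{\mathcal W}\|\le\eta/3$. The sample mean $\bar h=h_0+\hat F_0$ lies in $\mathcal W$ and is within $\eta/3$ of $\E f_{\mathcal W}$.

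Use Lemma~\ref{lem:cover} to choose an $\eta/3$-net of the centered $\kappa$-Lipschitz maps into $\mathcal W-h_0$, and add $\bar h$ to each element. This gives candidates $f_1,\dots,f_M$ with $\log M\le N_0e^{C\Lambda_{\rm obs}}$. One of them, say $f_1$, has $\mathsf D(f,f_1)\le\|f-f_1\|\le\eta$.

For each pair of candidates, fix a $1$-Lipschitz function $\psi$ that attains their distance $\mathsf D$ to within $\eta$. On $N_1$ fresh observations, the root mean square $\hat\psi$ of $\psi(h)$ is a $\kappa/\sqrt{N_1}$-Lipschitz function of the latent sample, and $\E\hat\psi^2=\|\psi\circ f\|^2$. Take $N_1\ge C\kappa^2\eta^{-2}\log(M/\beta)$. By Gaussian concentration, all the estimates satisfy $|\hat\psi-\|\psi\circ f\||\le\eta$ with probability at least $1-\beta/2$. Select the candidate $\tilde f$ that minimizes $\max_\psi|\hat\psi-\|\psi\circ\tilde f\||$. This score is at most $2\eta$ for $f_1$, and hence for $\tilde f$. Therefore $\mathsf D(\tilde f,f_1)\le5\eta$ and $\mathsf D(\tilde f,f)\le\delta$. This proves (a).

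\medskip\noindent\textbf{Step 2. A Reconstruction Gives a Small Encoder Family.}
Put $m=d_B$. Apply Lemma~\ref{lem:cover} to the centered maps $g\circ\tilde f$, where $g:\R^D\to\R^d$ is $1$-Lipschitz. An $\varepsilon$-net for $\|\cdot\|_{(1)}$ gives a family $\mathcal G$ with $\log|\mathcal G|\le e^{C\Lambda_{\rm pair}}$. By Kirszbraun's theorem, $f^{-1}$ extends to a $1$-Lipschitz map $g^\star$ on $\R^D$. Hence some $g_0\in\mathcal G$ and vector $b$ satisfy $\|(g_0-g^\star-b)\circ\tilde f\|_{(m)}\le\varepsilon\sqrt m$.

For each projection $P$, the function $\frac12|P(g_0-g^\star-b)|$ is $1$-Lipschitz. Replacing $\tilde f$ by $f$ therefore adds at most $2\delta=2\varepsilon\sqrt m$ to this norm. Centering can only decrease it. The centered version $U_0$ of $g_0\circ f$ thus satisfies
\begin{equation}
\label{eq:approx}
\|U_0-z\|_{(m)}\le3\varepsilon\sqrt m .
\end{equation}

\medskip\noindent\textbf{Step 3. Prediction Selects a Nearly Orthogonal Representation.}
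For a centered representation $r$, write $r=Mz+r'$, where $r'$ contains the Hermite degrees at least two. Let $K_r=\E[r(z^{(1)})r(z^{(2)})^\top]$. Mehler's formula gives $K_r=\sum_\alpha\lambda_{|\alpha|}r_\alpha r_\alpha^\top$, so
\begin{equation}
\label{eq:mehler}
\lambda_1MM^\top\preceq K_r\preceq\lambda_1MM^\top+\lambda_2\Cov r'.
\end{equation}
Suppose that $\Cov r\preceq I$. Write $M=GQ$, with $Q$ orthogonal and $0\preceq G\preceq I$. Then $\Cov r'\preceq I-G^2$, and \eqref{eq:mehler} gives $\lambda_1I-K_r\succeq\gamma(I-G^2)$. Consequently,
\begin{equation}
\label{eq:stable}
\Cov(r-Qz)=(I-G)^2+\Cov r'\preceq2(I-G^2)\preceq\frac2\gamma(\lambda_1I-K_r).
\end{equation}
Define the excess loss $\mathcal L(r)=\max_P\tr P(\lambda_1I-K_r)$, with $P$ of rank $m$. It differs from the population version of \eqref{eq:objective} by a constant.

We now construct a comparator. Let $W_0$ equal $(\Cov U_0)^{-1/2}$ on the eigenspaces with eigenvalue at least $\frac14$, and zero on the others. Then $\|W_0\|\le2$, and the covariance of $r_0=W_0U_0$ is a projection $\Pi_0$. Each discarded unit eigenvector $e$ has $\|\langle e,U_0-z\rangle\|\ge\frac12$. By \eqref{eq:approx}, $\min(m,\operatorname{rank}(I-\Pi_0))\le36\varepsilon^2m$. The nonlinear part of $r_0$ satisfies $\|r_0'\|_{(m)}^2\le36\varepsilon^2m$. The first inequality in \eqref{eq:mehler} now gives
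\[
\mathcal L(r_0)\le\max_P\tr P(I-\Pi_0+\Cov r_0')\le72\varepsilon^2m .
\]

For every $g\in\mathcal G$, the centered vector $(g(h^{(1)}),g(h^{(2)}))$ is $C\kappa$-sub-Gaussian. Take $C(\kappa/\varepsilon)^4(d+\log(|\mathcal G|/\beta))$ predictive pairs. With probability at least $1-\beta/2$, all the matrices $\hat\Sigma_g,\hat K_g$ have operator-norm error at most $\varepsilon^2$, and all the sample means have error at most $\varepsilon$. On this event, every feasible point of \eqref{eq:objective} has population covariance at most $I$, and its objective is estimated to within $4\varepsilon^2m$. The point $(g_0,W_0/\sqrt{1+8\varepsilon^2})$ is feasible and has excess loss at most $80\varepsilon^2m$. The selected representation $r$, exactly centered, therefore has $\mathcal L(r)\le88\varepsilon^2m$. By \eqref{eq:stable},
\begin{equation}
\label{eq:global}
\|r-Qz\|_{(m)}^2\le176\,\varepsilon^2m/\gamma\qquad\text{for some orthogonal }Q.
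\end{equation}

\medskip\noindent\textbf{Step 4. Invariant Pairs Determine the Partition.}
Let the columns of $Y$ be the differences of $r$ across the $n'$ invariant pairs, divided by $\sqrt{n'}$. Write $Y=X+E$, where $X$ comes from $Qz$ and $E$ from $r-Qz$. Let $\Pi$ project onto $Q(\R^{d_H}\times\{0\})$. Then $\Pi X=0$. The differences of $z$ and of $r-Qz$ are centered and sub-Gaussian, with constants $C$ and $C\kappa$. The latter have covariance at most $4\Cov(r-Qz)$. For the stated $n'$, with probability at least $1-\beta/2$,
\begin{equation}
\label{eq:head}
XX^\top\succeq\tfrac\mu2(I-\Pi),\qquad EE^\top\preceq4\Cov(r-Qz)+\varepsilon^2I .
\end{equation}
By \eqref{eq:global}, $\|PE\|_F\le C\varepsilon\sqrt m$ for every projection $P$ of rank at most $m$.

The spectral head chooses a projection $\hat\Pi$ of rank $d_H$ that minimizes $\|\hat\Pi Y\|_F$. Let $R$ project onto the intersection of the ranges of $\Pi$ and $\hat\Pi$. The projections $\Pi-R$ and $\hat\Pi-R$ have rank at most $\min(d_H,d_L)\le m$. Subtracting $\|RY\|_F^2$ from the optimality inequality gives
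\[
\|(\hat\Pi-R)Y\|_F\le\|(\Pi-R)Y\|_F=\|(\Pi-R)E\|_F .
\]
Since $\hat\Pi X=(\hat\Pi-R)(Y-E)$, we obtain $\|\hat\Pi X\|_F\le C\varepsilon\sqrt m$. By \eqref{eq:head}, $\|\hat\Pi(I-\Pi)\|_F\le C\varepsilon\sqrt m$.

\paragraph{Conclusion.}
Let $O$ be an orthogonal matrix whose first $d_H$ rows span the range of $\hat\Pi$, and partition $OQ$ into blocks $A_{ij}$. Orthogonality gives $\|A_{21}\|_F=\|A_{12}\|_F=\|\hat\Pi(I-\Pi)\|_F$. The singular values $s_i$ of either diagonal block satisfy $\sum_i(1-s_i)^2\le\sum_i(1-s_i^2)=\|A_{12}\|_F^2$. Each diagonal block is therefore within $C\varepsilon\sqrt m$ of an orthogonal matrix in Frobenius norm. Together with \eqref{eq:global}, this gives $\|(Or)_B-Az_B\|\le C\varepsilon\sqrt m$ for some $A\in O(d_B)$. Centering by the sample mean adds at most $2\varepsilon$. This proves (b). \qed

\subsection{Proof of Theorem~\ref{th:crypto}}

\textbf{Step 1. An Efficient Pad.}
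Choose $S,\eta$ as in the proof of Theorem~\ref{th:hidden}, with $\zeta/2$ in place of $\zeta$. Use \eqref{eq:flow} with $m=d_B$, $\sigma=\eta$, $a=1$ and $J=\lceil d^{\alpha/2}\rceil$. Put $r=\lceil(\alpha/8)\log_2d\rceil$. For large $d$, the key $w$ contains $mJ$ disjoint groups $w^{ij}\in\R^r$. Fix a smooth function $\chi$ supported in $[-1,1]$ with $\sum_{l\in\mathbb Z}\chi(y-l)^2=1$. Choose both $\chi$ and $\Gamma$ to be computable in polynomial time. Define
\[
\theta_{ij}(w)=2\pi\Phi\Big(\sum_{v\in\mathbb Z^r}\xi_{ijv}\prod_{t\le r}\chi(rw^{ij}_t-v_t)\Big).
\]
For $|v|_\infty\le d$, let $\xi_{ijv}$ be $\Phi^{-1}(U_{ijv})$ clipped to $[-\log d,\log d]$. For other $v$, put $\xi_{ijv}=0$. The first $2^d$ binary digits of $U_{ijv}\in[0,1]$ are the values of a pseudorandom function with key $s$, evaluated at $(i,j,v)$ and the digit index. The remaining digits are zero. One-way functions yield such a function, which is computable in polynomial time and which no polynomial-size oracle circuit distinguishes from a random function with non-negligible advantage \citep{ggm,hill}.

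At most $2^r\le2d^{\alpha/8}$ terms of the sum are nonzero at any point. The pad, the flow and its inverse are therefore computable in polynomial time. The groups are disjoint, so $\operatorname{Lip}(\theta)\le C2^rr^{3/2}\log d\le1/\tau$ for large $d$. Part (a) of the proof of Lemma~\ref{lem:lower} gives a constant condition number.

\medskip\noindent\textbf{Step 2. Random Coefficients Hide the Block.}
Suppose first that the $U_{ijv}$ are independent and uniform. On polynomially many samples, the clipping and the restriction on $v$ have an effect only with negligible probability. For each $(i,j)$, the test key and a given training key use a common coefficient with probability at most $(2/r)^r=d^{-\omega(1)}$. When no coefficient is shared, the sums at the test key are independent standard Gaussians, because their squared weights add to one. Up to negligible total variation, the test pad is thus uniform and independent of all latent states and training data. By Lemma~\ref{lem:cell}, every predictor of $x=z_B$ satisfies
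\begin{equation}
\label{eq:ideal}
\frac1m\sum_i\E\,\ell_S(\hat x_i-x_i)\ge1-\zeta/2-o(1).
\end{equation}

\medskip\noindent\textbf{Step 3. A Successful Learner Gives a Distinguisher.}
Given an oracle for the digits, simulate the training data and run the learner. Project $\phi_B$ onto the ball of radius $d$, which increases $\sqrt{\Err_B}$ by at most $o(1)$. Estimate $\E[\phi_B(h)z_B^\top]$ from $d^{10}$ further labelled observations. By Chebyshev's inequality, an approximate polar factor of the estimate aligns $\phi_B$ with $z_B$ at expected excess error $o(1)$. Evaluate the aligned predictor on one fresh observation, and accept with probability $\sum_i\ell_S(\hat x_i-x_i)/(4S^2m)$.

This procedure has polynomial size. The latent states do not depend on the oracle, so by averaging they can be supplied as advice. The observations have density at most one and Gaussian tails. Outside a negligible event, their rounded values can therefore be computed from polynomially many digits. In particular, a random oracle reproduces the model of Step 2 up to negligible error.

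\paragraph{Conclusion.}
With a random oracle, the expected average loss obeys \eqref{eq:ideal}. With the pseudorandom oracle, it is at most $\E\Err_B+o(1)$ whenever $\E\Err_B\le1$. Security makes the two expectations differ negligibly, so $\E\Err_B\ge1-\zeta$ for all large $d$. \qed

\subsection{Proof of Proposition~\ref{prop:flow}}
We apply polynomial slow feature analysis \citep{sfa} to $\xi=\tilde f^{-1}(h)$, which is standard Gaussian. Let $\Psi(\xi)$ list the orthonormal Hermite polynomials of degrees $1$ to $k=\lceil\kappa^2/\varepsilon^2\rceil$. Let $K$ be their cross-covariance matrix on predictive pairs.

For a unit vector $e$, the variable $Z=\langle e,z\rangle=\langle e,g^\star(\tilde f(\xi))\rangle$ is a $\kappa$-Lipschitz function of $\xi$. By \eqref{eq:tail}, its projection $Z_k$ onto the span of $\Psi$ satisfies $\E[Z_kZ]=\|Z_k\|^2\ge1-\varepsilon^2$. By \eqref{eq:mehler}, the predictive covariance of $Z_k$ is at least $\lambda_1\|Z_k\|^4\ge(\lambda_1-\varepsilon^2)\|Z_k\|^2$. These projections span a space of dimension $d$, so the $d$-th largest eigenvalue of $K$ is at least $\lambda_1-\varepsilon^2$.

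There are at most $(d+1)^k$ features. By Gaussian hypercontractivity, each unit linear combination of them has fourth moment at most $9^k$. Chebyshev's inequality shows that $d^{Ck}$ pairs give a symmetric estimate of $K$ with operator-norm error at most $\varepsilon^2$, with probability at least $0.995$. Its top $d$ eigenvectors define a centered, whitened representation $r$ with $K_r\succeq(\lambda_1-3\varepsilon^2)I$. By \eqref{eq:stable}, $\Cov(r-Qz)\preceq(6\varepsilon^2/\gamma)I$ for some orthogonal $Q$. Hence \eqref{eq:global} holds for every $m$.

The same fourth-moment bound gives \eqref{eq:head} from $d^{Ck}$ invariant pairs, with probability at least $0.995$. Step 4 and the conclusion of the proof of Theorem~\ref{th:rec} now apply to both blocks. The computation consists of evaluating the features and solving two eigenvalue problems. \qed

\end{document}
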